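\documentclass[11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}

\title{A Short Convergence Proof for VR-Adam-SHANG with Scalar, Diagonal, and Block Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\it VR-Adam-SHANG}, one recursive gradient estimate determines both the
direction and the preconditioner of an accelerated stochastic method.
Yu, Chen, and Feng proved an energy bound for this method with random feasible
steps. For polynomial steps, it gives an $O(1/K^2)$ initial term and an
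$O(1/\sqrt K)$ noise term. We prove their theorem, with the same constants and
no additional hypothesis, from two short independent lemmas. The query points are running averages in a
fixed convex set, so the weighted estimation error is a martingale with small
increments. A single linearization of the objective reduces the energy estimate
to a difference of squares. The argument covers the scalar and diagonal methods
at once, together with every block version between them.
\end{abstract}

\section{Introduction}
Consider the stochastic optimization problem
\[
\min_{x\in\R^d} f(x),\qquad f(x)=\E_{\xi}[f(x,\xi)],
\]
where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum at
$x^\star$. Yu, Chen, and Feng \cite{ycf} introduced {\it VR-Adam-SHANG} for this
problem. Their main result is a bound on the expected Lyapunov energy for
scalar and diagonal preconditioners \cite[Theorems~1 and~2]{ycf}. The difficulty
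is a cycle of dependence: the gradient estimate changes the metric, the metric
moves the next query, and that motion enters the next estimation error. Their
proof, the only one we know, uses four lemmas for the scalar method and two more
for the diagonal method. This paper gives a shorter one.

\paragraph{Acceleration and adaptive scaling.}
The method descends from the Hessian-driven flow of Chen and Luo \cite{chenluo}
through {\it Adam-HNAG} \cite{adamhnag} and {\it Adam-SHANG} \cite{adamshang}.
The analyses in \cite{adamhnag,adamshang,ycf} split the change of energy into
two or three parts, estimate each part, and cancel the squared-gradient terms
afterward. We instead compare the new iterate with a convex combination of the
old iterate and $x^\star$, a standard device for accelerated methods
\cite{tseng}. We also express the metric update through the length of the step,
as Ene, Nguyen, and Vladu \cite{env} do for a different, explicit rule.

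\paragraph{Variance reduction.}
The gradient estimator is STORM \cite{storm}. Dahan and Levy
\cite[Theorem~4.1]{dahanlevy} showed that its mean-square error is $O(1/K)$ when
the queries are running averages of bounded points, in the sense of Cutkosky
\cite{anytime}, with linearly growing weights. Their proof treats the weighted
error as a martingale. We observe that the queries of {\it VR-Adam-SHANG} are
running averages too, and carry out the martingale argument with random weights.

\paragraph{Contributions and scope.}
The algorithm and the scalar and diagonal bounds are due to \cite{ycf}. We keep
from that paper the energy, the weights, the bound on the normalized step, and
the final summation. The simplification has three parts.
\begin{enumerate}
\item Reading the queries as averages bounds their motion directly. No bound on
the corrected iterates and no bias--variance recursion is needed
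(Lemma~\ref{lem:error}).
\item The energy is estimated in one piece, without an intermediate energy or
separate descent and interpolation lemmas (Lemma~\ref{lem:energy}).
\item One statement covers both versions of the method (Theorem~\ref{thm:main}).
The polynomial-step rates follow from the general bounds, without a second
induction on the estimation error (Corollary~\ref{cor:rate}).
\end{enumerate}
No result of the papers above is assumed. We do not revisit the spectral step
rule or the nonrecursive variant \cite[Corollaries~2 and~3]{ycf}.

\paragraph{Notation and assumptions.}
The norm $\|\cdot\|$ is Euclidean. For a positive definite matrix $P$, put
$\langle u,v\rangle_P=\langle Pu,v\rangle$ and $\|u\|_P^2=\langle u,u\rangle_P$.
Subtracting the tangent lower bound for $f(c)$ from the smoothness upper bound
for $f(u)$, both taken at $x$, gives
\begin{equation}\label{eq:three}
f(u)-f(c)\le\langle\nabla f(x),u-c\rangle+\tfrac L2\|u-x\|^2,
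\qquad x,u,c\in\R^d.
\end{equation}
The sigma-field $\F_k$ records the initial data and the first $k$ iterations,
and $\E_k=\E[\,\cdot\mid\F_k]$. The noise of the next sample is
\[
\delta_{k+1}(x)=\nabla f(x,\xi_{k+1})-\nabla f(x).
\]
We assume the following for all $k\ge0$ and all $\F_k$-measurable $x,x'$.

\begin{assumption}[Unbiasedness]\label{ass:mean}
$\E_k\delta_{k+1}(x)=0$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:var}
$\E_k\|\delta_{k+1}(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Mean-square Lipschitz noise]\label{ass:lip}
$\E_k\|\delta_{k+1}(x)-\delta_{k+1}(x')\|^2\le L_\delta^2\|x-x'\|^2$.
\end{assumption}

These follow from Assumptions~1--3 of \cite{ycf}, by summing the coordinatewise
variance bounds and using the independence of $\xi_{k+1}$ from $\F_k$.

\section{Block VR-Adam-SHANG}
Partition the $d$ coordinates into $m$ blocks, and write $u^{(j)}$ for block $j$
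of a vector $u$. The scalar method is the case $m=1$ and the diagonal method is
the case $m=d$. Section~\ref{sec:cases} matches the statements below with those
of \cite{ycf}.

\subsection{Algorithm}
Fix $R>0$ and let
\[
\cC=\{y\in\R^d:\|y^{(j)}\|\le R/2\text{ for all }j\},\qquad D=\sqrt m\,R.
\]
The set $\cC$ is convex and symmetric, with diameter $D$. Throughout, we assume
that $x^\star,x_0^+,y_0\in\cC$. The preconditioner $P_k$ multiplies block $j$ by a
number $p_{k,j}>0$. Given an $\F_k$-measurable step $a_k\in(0,1/2]$, iteration
$k\ge0$ is
\begin{subequations}\label{eq:alg}
\begin{align}
x_{k+1}&=(1-a_k)x_k^++a_ky_k,\label{eq:x}\\
g_{k+1}&=\nabla f(x_{k+1},\xi_{k+1})
 +(1-a_k)\bigl(g_k-\nabla f(x_k,\xi_{k+1})\bigr),\label{eq:g}\\
p_{k+1,j}&=(1-a_k)p_{k,j}
 +\frac{a_k^2\|g_{k+1}^{(j)}\|^2}{R^2p_{k+1,j}},\label{eq:p}\\
v_{k+1}&=a_kP_{k+1}^{-1}g_{k+1},\label{eq:v}\\
y_{k+1}&=\Pi_{\cC}(y_k-v_{k+1}),\label{eq:y}\\
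x_{k+1}^+&=x_{k+1}-2a_kv_{k+1}.\label{eq:xplus}
\end{align}
\end{subequations}
For $k=0$, line \eqref{eq:g} is replaced by $g_1=\nabla f(x_1,\xi_1)$. In
\eqref{eq:p} we take the positive root. The Euclidean projection $\Pi_{\cC}$
acts on each block separately, so it is also the projection in the
$P_{k+1}$-norm. The steps are \emph{feasible} if, almost surely,
\begin{align}
(1-a_k)a_{k-1}&\le a_k, && k\ge1,\label{eq:adjacent}\\
2La_k^2\|v_{k+1}\|^2&\le\|v_{k+1}\|_{P_{k+1}}^2, && k\ge0.\label{eq:descent}
\end{align}

In terms of the normalized step $v_{k+1}$, the update \eqref{eq:p} reads
\begin{equation}\label{eq:key}
p_{k+1,j}\Bigl(1-\frac{\|v_{k+1}^{(j)}\|^2}{R^2}\Bigr)=(1-a_k)p_{k,j}.
\end{equation}
The right side is positive. Hence $v_{k+1}\in2\cC$, whatever the value of
$g_{k+1}$.

\subsection{Gradient-estimation error and averaged queries}
Define the estimation error and the weights by
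\[
U_k=g_k-\nabla f(x_k),\qquad A_0=1,\qquad A_{k+1}=\frac{A_k}{1-a_k},\qquad
b_k=A_{k+1}-A_k=a_kA_{k+1}.
\]
The first lemma uses neither convexity nor smoothness of $f$.

\begin{lemma}[Weighted estimation error]\label{lem:error}
Under Assumptions~\ref{ass:mean}--\ref{ass:lip} and \eqref{eq:adjacent}, for
every $k\ge0$,
\begin{equation}\label{eq:V}
\E\|A_{k+1}U_{k+1}\|^2\le
V_k:=4\sigma^2+(\sigma+5L_\delta D)^2\sum_{i=1}^k\E[b_i^2].
\end{equation}
\end{lemma}
\begin{proof}
Let $k\ge1$. Eliminating $x_k^+$ from \eqref{eq:x} and using
\eqref{eq:adjacent} gives
\begin{equation}\label{eq:average}
x_{k+1}=(1-a_k)x_k+a_kw_k,\qquad
w_k=y_k-2\,\frac{(1-a_k)a_{k-1}}{a_k}\,v_k\in\cC+4\cC=5\cC.
\end{equation}
As $x_1\in\cC$, every query lies in the convex set $5\cC$, and so
$\|x_{k+1}-x_k\|=a_k\|w_k-x_k\|\le5Da_k$.

By \eqref{eq:g},
$U_{k+1}=\delta_{k+1}(x_{k+1})+(1-a_k)(U_k-\delta_{k+1}(x_k))$, that is,
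\begin{equation}\label{eq:increment}
A_{k+1}U_{k+1}-A_kU_k
=b_k\delta_{k+1}(x_k)
+A_{k+1}\bigl(\delta_{k+1}(x_{k+1})-\delta_{k+1}(x_k)\bigr).
\end{equation}
Both queries and both weights on the right are $\F_k$-measurable. This increment
therefore has conditional mean zero, and its conditional $L^2$ norm is at most
\[
b_k\sigma+A_{k+1}L_\delta\cdot5Da_k=b_k(\sigma+5L_\delta D).
\]
Since $A_k\le2^k$, the sequence $(A_kU_k)_{k\ge1}$ is a square-integrable
martingale, and its first term $A_1\delta_1(x_1)$ has second moment at most
$4\sigma^2$. Orthogonality of its increments gives \eqref{eq:V}.
\end{proof}

\subsection{Energy dissipation as a difference of squares}
The energy is
\[
\cE_k=f(x_k^+)-f(x^\star)+\tfrac12\|y_k-x^\star\|_{P_k}^2.
\]
The second lemma involves no probability and holds for an arbitrary vector
$g_{k+1}$.

\begin{lemma}[One-step energy bound]\label{lem:energy}
Under \eqref{eq:descent}, for every $k\ge0$,
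\begin{equation}\label{eq:onestep}
\cE_{k+1}\le(1-a_k)\cE_k+3Da_k\|U_{k+1}\|.
\end{equation}
\end{lemma}
\begin{proof}
Write $a,P,v,U$ for $a_k,P_{k+1},v_{k+1},U_{k+1}$. Put $e=y_k-x^\star\in2\cC$ and
$c=(1-a)x_k^++ax^\star$. Then
\[
x_{k+1}^+-c=a(e-2v),\qquad a\nabla f(x_{k+1})=Pv-aU,\qquad \|e-2v\|\le3D.
\]
Inequality \eqref{eq:three} at $x=x_{k+1}$, followed by \eqref{eq:descent}, gives
\[
f(x_{k+1}^+)-f(c)\le\langle Pv-aU,e-2v\rangle+2La^2\|v\|^2
\le\langle v,e-v\rangle_P+3Da\|U\|.
\]
Add the projection inequality
$\frac12\|y_{k+1}-x^\star\|_P^2\le\frac12\|e-v\|_P^2$. The quadratic terms on the
right sum to $\frac12\langle e+v,e-v\rangle_P$, so
\begin{equation}\label{eq:squares}
\cE_{k+1}\le f(c)-f(x^\star)+\tfrac12\bigl(\|e\|_P^2-\|v\|_P^2\bigr)+3Da\|U\|.
\end{equation}
By convexity, $f(c)-f(x^\star)\le(1-a)(f(x_k^+)-f(x^\star))$. By
$\|e^{(j)}\|\le R$ and \eqref{eq:key},
\[
\|e\|_P^2-\|v\|_P^2
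\le\sum_{j=1}^m p_{k+1,j}\Bigl(1-\frac{\|v^{(j)}\|^2}{R^2}\Bigr)\|e^{(j)}\|^2
=(1-a)\|e\|_{P_k}^2.\qedhere
\]
\end{proof}

\subsection{Convergence bounds and rates}

\begin{theorem}[Stochastic energy bound]\label{thm:main}
Let $f$ be convex with an $L$-Lipschitz gradient, let
Assumptions~\ref{ass:mean}--\ref{ass:lip} hold, and let
$x^\star,x_0^+,y_0\in\cC$. Run \eqref{eq:alg} with $\F_k$-measurable steps
$a_k\in(0,1/2]$ satisfying \eqref{eq:adjacent} and \eqref{eq:descent}. Then, for
every $K\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
\E[\cE_K]\le{}&\E[A_K^{-1}\cE_0]\\
&+3D\sum_{k=0}^{K-1}\sqrt{\E[a_k^2A_K^{-2}]}\,
\sqrt{4\sigma^2+(\sigma+5L_\delta D)^2\textstyle\sum_{i=1}^k\E[A_{i+1}^2a_i^2]}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
After multiplication by $A_{k+1}$, the inequalities \eqref{eq:onestep} telescope to
\[
\cE_K\le A_K^{-1}\cE_0+3D\sum_{k=0}^{K-1}(a_kA_K^{-1})\,\|A_{k+1}U_{k+1}\|.
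\]
Take expectations, and apply Cauchy--Schwarz and Lemma~\ref{lem:error} to each
summand.
\end{proof}

\begin{corollary}[Polynomial steps]\label{cor:rate}
The choice $P_0=2LI$, $a_k=2/(k+4)$ is feasible. Under the remaining hypotheses
of Theorem~\ref{thm:main}, with $\tau=\sigma+5L_\delta D/\sqrt2$, it gives
\begin{equation}\label{eq:rate}
\E\|U_K\|^2\le\frac{4\tau^2}{K+3},\qquad
\E[\cE_K]\le\frac{6\,\E[\cE_0]}{(K+2)(K+3)}+\frac{8D\tau}{\sqrt{K+3}},
\qquad K\ge1.
\end{equation}
\end{corollary}
\begin{proof}
Here $A_k=(k+2)(k+3)/6$ and $b_k=(k+3)/3$. Multiplied by $A_{k+1}$, condition
\eqref{eq:adjacent} becomes $b_{k-1}\le b_k$, which holds. By \eqref{eq:p},
$A_kP_k$ is nondecreasing. Thus $P_{k+1}\succeq2LA_{k+1}^{-1}I\succeq2La_k^2I$,
which gives \eqref{eq:descent}.

We have $\sum_{i=1}^kb_i^2\le b_k\sum_{i=1}^kb_i=b_k(A_{k+1}-2)$. Also
$\sigma^2\le\tau^2b_k$ and $(\sigma+5L_\delta D)^2\le2\tau^2$. Therefore
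\[
V_k\le2\tau^2b_kA_{k+1}=\frac{4\tau^2A_{k+1}^2}{k+4},
\]
and Lemma~\ref{lem:error} gives the first bound. For the second, we sum as in
\cite{ycf}. Put $h_k=(k+2)\sqrt{k+3}$. From $\sqrt{(k+3)(k+4)}\le k+\frac72$ we get
$(h_{k+1}-h_k)\sqrt{k+4}\ge\frac32k+5$, so
\[
3a_k\sqrt{V_k}\le\frac{2\tau(k+3)}{\sqrt{k+4}}\le\frac{4\tau}3(h_{k+1}-h_k).
\]
The noise term in \eqref{eq:main} is thus at most
$4D\tau h_K/(3A_K)=8D\tau/\sqrt{K+3}$.
\end{proof}

\section{Scalar and Diagonal VR-Adam-SHANG}\label{sec:cases}

\subsection{Recovering the original statements}
In the notation of \cite{ycf}, our $a_k$ is $\tilde\alpha_k$ and our $\cE_k$ is
$\cE(z_k^+,P_k)$. Both theorems there prescribe
\[
\alpha_k=\frac{a_k}{1-a_k},\qquad \gamma_k=\frac{a_k}{R^2},\qquad
\eta_{k+1}=2a_k^2,\qquad \rho_0=0,\qquad \rho_k=1-a_k\quad(k\ge1).
\]
Substituting these values into their updates gives \eqref{eq:alg}. The cap
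$a_k\le1/2$ and condition \eqref{eq:adjacent} appear there unchanged. Their
remaining step condition implies \eqref{eq:descent}, as follows.
\begin{enumerate}
\item \emph{Scalar version.} For $m=1$, the set $\cC$ is the ball of radius $R/2$,
$P_k=p_kI$, and $D=R$. The condition $a_k\le\sqrt{p_{k+1}/(2L)}$ gives
\eqref{eq:descent}. Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} yield
Theorem~1 and Corollary~1 of \cite{ycf}, with
$8D\tau=8R\sigma+20\sqrt2\,L_\delta R^2$.

\item \emph{Diagonal version.} For $m=d$, the set $\cC$ is the box
$[-R/2,R/2]^d$ and $D=\sqrt d\,R$. The condition is
$a_k\le\sqrt{q_{k+1}/(2L)}$ whenever $g_{k+1}\ne0$, where
\[
q_{k+1}=\frac{\|g_{k+1}\|_{P_{k+1}^{-1}}^2}{\|g_{k+1}\|_{P_{k+1}^{-2}}^2}
=\frac{\|v_{k+1}\|_{P_{k+1}}^2}{\|v_{k+1}\|^2}.
\]
This is exactly \eqref{eq:descent}. We obtain every assertion of Theorem~2 of
\cite{ycf}, with $8D\tau=8\sqrt d\,R\sigma+20\sqrt2\,dL_\delta R^2$.
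\end{enumerate}

\subsection{Roles of averaging and feedback}
The table shows what takes the place of each part of the original proof.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
In \cite{ycf} & Here\\
\midrule
Conditional bias and variance (Lemma~1)
 & Martingale increment \eqref{eq:increment}\\
Descent and interpolation estimates (Lemmas~2, 3, 5)
 & Difference of squares \eqref{eq:squares}\\
Successive bounds on $x_k^+$, $x_k$, and the motion (Lemmas~4, 6)
 & Convex combination \eqref{eq:average}\\
Separate error induction for polynomial steps
 & Monotonicity of $b_k$\\
\bottomrule
\end{tabular}
\end{center}
An identity equivalent to \eqref{eq:average} occurs in the proof of
\cite[Lemma~4]{ycf}, where it is estimated term by term after the corrected
iterates have been bounded. Read as a convex combination, it gives boundedness
and slow motion together. It also explains the constant $5$ as the dilation of
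$\cC$ that contains the averaged points.

Feedback enters the two lemmas only through \eqref{eq:key}. Positivity of its
right side keeps $v_{k+1}$ in $2\cC$ however poor the gradient estimate is, and
this breaks the cycle of dependence. The identity itself bounds the difference of
squares in the new metric by the contracted squared distance in the old one.

\section{Conclusion}
The energy bound for {\it VR-Adam-SHANG} follows from a martingale estimate and a
deterministic one-step inequality. Each uses one of the feasibility conditions
\eqref{eq:adjacent} and \eqref{eq:descent}, and neither depends on the other. The
proof retains the random steps and all constants of \cite{ycf}. It also shows
that the partition into blocks affects those constants only through the diameter
of the projection set.

\end{document}
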